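# BELOW THE ERROR FLOOR: A THRESHOLD FOR GRADIENT GENERATION IN FEDERATED LEARNING WITH CLIENT UNAVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can replace the updates of unavailable clients by generated gradients. The guarantee for LOGIT, a method of this kind, stops at a floor set by the generator's error. We determine how far below this floor a generator can help by more than a constant factor. Suppose the server is given surrogate losses whose gradients have error at most $\sigma$ everywhere, and every client is heard at least once in any $\tau$ rounds. For $L$-smooth losses with initial gap $\Delta$, ignoring the surrogates reaches gradient norm $\varepsilon$ in $\mathcal O(\tau K)$ rounds, where $K=L\Delta/\varepsilon^2$. With exact gradients, unrestricted dimension, and $K$ and $\sigma/\varepsilon$ above a universal constant, we prove that this is optimal up to constants **if and only if $\sigma\gtrsim\varepsilon\sqrt{\ln K}$**. The lower bound, $\Omega(\tau K^{1-C\varepsilon^2/\sigma^2})$, holds for randomized methods with any finite number of local steps. Below the threshold, extrapolating the trajectory saves an unbounded factor, provided clients report loss values and server computation is unrestricted. The same threshold decides when gradient descent is optimal for finding stationary points of $\sigma$-Lipschitz, $L$-smooth functions.

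## 1 INTRODUCTION

In federated learning (FL), a server trains a model on data held by clients that it cannot always reach (McMahan et al., 2017). Waiting for absent clients costs rounds, and omitting them biases the update. A third option is to generate the missing gradients at the server.

LOGIT (Anonymous, n.d.) takes this option. Its analysis models a generated update as an estimate of the gradient of a surrogate loss $\tilde F_n$. The resulting bound on the squared gradient norm has terms that decay with the number of rounds, plus a floor determined by $\|\nabla\tilde F_n-\nabla F_n\|^2$. The floor alone is easy to remove, because the server can discard the generator and wait. What is unclear is whether a better method could keep the benefit of the generator at accuracies below the floor.

In this paper, we answer that question for an idealized generator. It needs no training, can be evaluated anywhere at no cost, and has error at most $\sigma$ at every point. For $\varepsilon>2\sigma$ it makes communication unnecessary. We show that its worst-case benefit drops to a constant factor exactly when $\varepsilon^2$ falls to order $\sigma^2/\ln K$, where $K=L\Delta/\varepsilon^2$.

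**Contributions.** Let $u=(\varepsilon/\sigma)^2\ln K$. The following results assume exact gradients, unrestricted dimension, and sufficiently large $K$ and $\sigma/\varepsilon$.

- We prove that every method needs $\Omega(\tau Ke^{-Cu})$ rounds when clients may be heard only once in $\tau$ rounds. This covers generators trained online and any finite number of local steps. The full bound $\Omega(\tau K)$ holds for $\sigma\gtrsim\varepsilon\sqrt{\ln K}$, whereas the standard hard instance needs $\sigma\gtrsim\varepsilon\sqrt K$.
- We give a deterministic method that uses $\mathcal O(\tau Ke^{-cu^{1/3}})$ rounds. It needs one loss value per upload and exact minimization of a penalized surrogate. Hence the factor $\sqrt{\ln K}$ cannot be improved.
- We obtain the same threshold under Bernoulli participation, and for a single Lipschitz smooth function.

The two bounds locate the threshold up to constants. They do not determine the size of the saving when $u$ is large.

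## 2 RELATED WORK

**Client availability and surrogate gradients.** MIFA reuses the last update of each absent client (Gu et al., 2021), and LOGIT passes that update through a learned network. Error floors for gradient methods with bounded bias are studied by Ajalloeian & Stich (2020). Surrogates can save gradient evaluations when their *Hessians* are close to the true ones (Chayti & Karimireddy, 2022; Woodworth et al., 2023). We assume only that their gradients are close, since this is the quantity in LOGIT's bound.

**Lower bounds for stationarity.** The closest result is the $\Omega(K)$ bound of Carmon et al. (2020). Their instance with $m$ links has gradients as large as order $\varepsilon\sqrt m$. Under a gradient bound $\sigma$ it therefore gives $\Omega(\min\{K,\sigma^2/\varepsilon^2\})$. The same cap appears in the heterogeneity term of the communication lower bound of Patel et al. (2022). At $\sigma=\varepsilon\sqrt{\ln K}$ this is $\Omega(\ln K)$, and we prove $\Omega(K)$. Kornowski & Shamir (2022) and Kornowski (2026) give lower bounds for nonsmooth Lipschitz functions under other notions of stationarity.

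We borrow zero-chains, random rotations and the compression of distant queries from Carmon et al. (2020) and Woodworth & Srebro (2016). Alternating links between two groups of clients comes from Arjevani & Shamir (2015). The new ingredients are a chain with gradient bound $\mathcal O(\sqrt{\log m})$ and a way to nest chains without increasing that bound.

**Trajectory extrapolation.** Testing whether a displacement can be repeated is the pattern move of Hooke & Jeeves (1961). Our analysis uses the fact that a curve of bounded speed is nearly straight at most scales, familiar from Jones (1990) and from quantitative differentiation.

## 3 PROPOSED METHODOLOGY

This section defines the class of methods and describes the one used for the upper bound.

### 3.1 PRELIMINARIES

There are $N\ge2$ clients with losses $F_n:\mathbb R^d\to\mathbb R$. The server knows surrogate losses $\tilde F_n$ completely. Write

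$$f=\frac1N\sum_{n=1}^NF_n,\qquad h=\frac1N\sum_{n=1}^N\tilde F_n,\qquad r=f-h.$$

A round has three steps:

1. The server broadcasts a message.
2. Each client makes up to $I$ adaptive evaluations of $(F_n,\nabla F_n)$.
3. The clients in the available set $\mathcal A_t$ upload a message.

Messages, memory, computation and randomization are unrestricted. After $T$ rounds the server outputs $\hat x$, and it succeeds if $\|\nabla f(\hat x)\|\le\varepsilon$. LOGIT with exact local gradients is such a method, whichever iterate it outputs.

### 3.2 TRAJECTORY GENERATION

Measure lengths in units of $\varepsilon/L$ and losses in units of $\varepsilon^2/(2L)$. Under the assumptions of Section 4, $f$ is then $2$-smooth, its initial gap is at most $2K$, and the target is $\|\nabla f\|\le2$. The residual $r$ is $\Gamma$-Lipschitz, where $\Gamma=2\sigma/\varepsilon$, and we assume $\Gamma\ge1$. The server measures progress by

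$$\varphi(x)=r(x)+\min_y\{h(y)+2\Gamma\|y-x\|\}.\tag{1}$$

The function being minimized is continuous and coercive, so it has a minimizer $y(x)$.

**Basic step.** At $x$, compute $y=y(x)$ and $s=\|y-x\|$. If $s\ge1$, move a unit distance toward $y$. Otherwise evaluate $\nabla f(y)$. If its norm is at most $2$, halt and output $y$. If not, move to $y-(1-s)\nabla f(y)/\|\nabla f(y)\|$.

**Generated steps.** A *query* is one evaluation of $(f,\nabla f)$, which also determines $\varphi$ at that point. An $(\ell,a,q)$-*routine* starts from any $x$ and makes at most $q$ queries. It either halts with a successful output or returns $x'$ with

$$\|x'-x\|\le\ell,\qquad\varphi(x')\le\varphi(x)-a\ell.$$

Algorithm 1 turns one routine into a longer one.

---

**Algorithm 1** $\mathrm{Run}_k(x)$

**Require:** an $(\ell,a,q)$-routine $\mathrm{Run}_0$, a tolerance $\delta$, a height $k\ge1$

1. $x_1\leftarrow\mathrm{Run}_{k-1}(x)$
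2. Generate $\tilde x\leftarrow2x_1-x$ and evaluate $\varphi(x_1)$ and $\varphi(\tilde x)$.
3. **if** $\varphi(\tilde x)\le\varphi(x_1)-(a-\delta)2^{k-1}\ell$ **then return** $\tilde x$
4. **else return** $x_2\leftarrow\mathrm{Run}_{k-1}(x_1)$

---

An accepted guess skips half of the call. A rejected guess forces the trajectory to bend, and a trajectory of bounded speed cannot bend substantially at too many scales.

### 3.3 FL PROTOCOL

To make a query, the server broadcasts the same point until every client has reported its loss and gradient there. This needs only $I=1$. Set

$$G=3\Gamma,\qquad S=\Big\lfloor\Big(\frac{\log_2K}{2576\,G^2}\Big)^{1/3}\Big\rfloor.\tag{2}$$

Starting from the basic step, the server applies Algorithm 1 to the current routine $S$ times, with $\delta=1/(2S)$ and $k=\lceil640G^2/\delta^2\rceil+3$. If $S=0$, it keeps the basic step. It then iterates the resulting routine from $x=0$ until it halts.

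## 4 CONVERGENCE ANALYSIS

Throughout, $c$ and $C$ denote positive universal constants.

**Assumption 1.** *Each $\nabla F_n$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *Each $\tilde F_n$ is continuously differentiable, and $\|\nabla\tilde F_n(x)-\nabla F_n(x)\|\le\sigma$ for all $x$.*

**Assumption 3.** *Every client is available at least once in any $\tau$ consecutive rounds.*

Let $T^\star$ be the least $T$ such that, in every dimension, some $T$-round method succeeds with probability at least $2/3$ on all admissible losses, surrogates and schedules. Recall that

$$K=\frac{L\Delta}{\varepsilon^2},\qquad u=\frac{\varepsilon^2}{\sigma^2}\ln K.$$

**Theorem 1.** *Let $N\ge2$, $I\ge1$, $\tau\ge1$, $K\ge C$ and $\sigma\ge C\varepsilon$. Under Assumptions 1–3,*

$$c\,\tau K\,e^{-Cu}\ \le\ T^\star\ \le\ C\,\tau K\,e^{-cu^{1/3}}.\tag{3}$$

*In particular, $T^\star=\Theta(\tau K)$ along a sequence of such parameters if and only if $u$ stays bounded. The lower bound holds even when $\tilde F_n=0$ and $\|\nabla F_n\|\le\sigma/2$ everywhere.*

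The hard instances have gradient divergence at most $\sigma$ and no sampling noise. They therefore satisfy LOGIT's assumptions on the client losses. There are three regimes.

- **Above the floor, $\varepsilon>2\sigma$.** No rounds are needed. A minimizer of the coercive function $h(x)+(\varepsilon-\sigma)\|x\|$ has $\|\nabla h\|\le\varepsilon-\sigma$, and hence $\|\nabla f\|\le\varepsilon$.
- **Just below the floor, $\sigma/\sqrt{\ln K}\ll\varepsilon\le\sigma/C$.** The generator saves an unbounded factor, but at most $\mathcal O(K^{C\varepsilon^2/\sigma^2})$.
- **Further below, $\varepsilon\lesssim\sigma/\sqrt{\ln K}$.** Waiting for all clients and running gradient descent is optimal up to a constant.

Appendix A.1 proves Theorem 1.

**Theorem 2.** *(Bernoulli participation). In Theorem 1, replace Assumption 3 by independent availability with probabilities $p_n\ge p_{\min}>0$. Let $p_\star$ be the smaller of $1$ and the sum of the $\lfloor N/2\rfloor$ smallest $p_n$. Then*

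$$\frac{cK}{p_\star}\,e^{-Cu}\ \le\ T^\star\ \le\ \frac{CK\ln N}{p_{\min}}\,e^{-cu^{1/3}}.$$

Thus the threshold is the same for every fixed population of clients. For $N=2$ we have $p_\star=p_{\min}$, and the dependence on availability also matches. Appendix A.2 gives the proof.

**Corollary 3.** *Let $K\ge C$ and $\sigma\ge C\varepsilon$. Consider $\sigma$-Lipschitz, $L$-smooth functions with initial gap at most $\Delta$, in unrestricted dimension. The randomized complexity of finding an $\varepsilon$-stationary point from values and gradients lies between $cKe^{-Cu}$ and $CKe^{-cu^{1/3}}$.*

*Proof.* Such an algorithm would solve the hard instances of Theorem 1 with $\tau=1$, using one round per query. For the upper bound, run Section 3 with $h=0$. Then $\varphi=f$, and no surrogate minimization is needed. ∎

## 5 CONCLUSION

In the worst case, a generator with error $\sigma$ helps by more than a constant factor only down to gradient norm of order $\sigma/\sqrt{\ln K}$. Neither online training nor local steps extend this range. The upper bound has large constants and assumes exact evaluations, so its role is to show that the threshold is correct. Closing the gap between the exponents $u$ and $u^{1/3}$ in (3) remains open.

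## A APPENDIX

### A.1 PROOF OF THEOREM 1

We prove the upper bound first. For the lower bound, we build a chain with small gradients, nest copies of it, divide it among the clients, and rotate it at random.

#### A.1.1 The upper bound

We use the units of Section 3.2. The minimum in (1) is $2\Gamma$-Lipschitz in $x$, so $\varphi$ is $G$-Lipschitz. Since $r$ is $\Gamma$-Lipschitz,

$$f(y(x))+\Gamma\|y(x)-x\|\le\varphi(x)\le f(x).\tag{4}$$

In particular, $\varphi(0)-\inf\varphi\le2K$.

The basic step is a $(1,1,1)$-routine. If $s\ge1$, the minimum in (1) falls by at least $2\Gamma$ while $r$ rises by at most $\Gamma$. If $s<1$ and the step does not halt, the move of length $t=1-s$ from $y$ lowers $f$ by at least $2t-t^2\ge t$. By (4), $\varphi$ then falls by at least $\Gamma s+1-s\ge1$.

**Lemma 4.** *Let $q\ge8$, $0<\delta\le1$ and $k=\lceil640G^2/\delta^2\rceil+3$. If $\mathrm{Run}_0$ is an $(\ell,a,q)$-routine, then $\mathrm{Run}_k$ is a $(2^k\ell,\ a-\delta,\ 2^{k-1}q)$-routine.*

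*Proof.* Consider a call of height $j$ that returns. Let $2^j\mu$ be its number of calls to $\mathrm{Run}_0$, and let $2^j\ell v$ be its displacement. Subscripts $1$ and $2$ refer to its subcalls. If the guess is accepted, then $(v,\mu)=(v_1,\mu_1/2)$. Otherwise $(v,\mu)$ is the average of $(v_1,\mu_1)$ and $(v_2,\mu_2)$. By induction, $\|v\|\le1$, $\mu\le1$, and the call lowers $\varphi$ by at least

$$(a-\delta+\delta\mu)2^j\ell.\tag{5}$$

Put $\eta=\delta/G\le1$ and $\Psi=2-\|v\|^2-\mu^2$. We claim that

$$\Psi\ge j\eta^2\mu^2/5.\tag{6}$$

This holds for $j=0$. After an acceptance, $\Psi=\Psi_1+3\mu^2$, and (6) follows by induction.

After a rejection, the failed test and (5) for the second subcall give $\varphi(\tilde x)-\varphi(x_2)\ge\delta\mu_22^{j-1}\ell$. Since $x_2-\tilde x=2^{j-1}\ell(v_2-v_1)$, we obtain $\|v_2-v_1\|\ge\eta\mu_2$. Therefore

$$\Psi-\frac{\Psi_1+\Psi_2}{2}=\frac{\|v_1-v_2\|^2+(\mu_1-\mu_2)^2}{4}\ge\frac{\eta^2}{4}\big(\mu_2^2+(\mu_1-\mu_2)^2\big)\ge\frac{\eta^2\mu^2}{5}.$$

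The last step is Cauchy–Schwarz applied to $\mu=\mu_2+(\mu_1-\mu_2)/2$. As $(\mu_1^2+\mu_2^2)/2\ge\mu^2$, this proves (6).

Since $\Psi\le2$, every returning call of height at least $k-3$ has $\mu\le1/8$. A call of height $k$ that halts consists of returning calls of distinct heights below $k$, followed by one halting call to $\mathrm{Run}_0$. In either case, $\mathrm{Run}_0$ is called at most $2^k/8+2^{k-3}=2^k/4$ times. There are fewer than $2^k$ tests, each using two queries. The total is at most $2^k(q/4+2)\le2^{k-1}q$. ∎

Regard the basic step as a $(1,1,8)$-routine and apply Lemma 4 $S$ times. This gives an $(\ell,\frac12,8\ell2^{-S})$-routine. Here $\ell\le K$: either $S=0$ and $\ell=1$, or $\log_2\ell=Sk\le2576G^2S^3\le\log_2K$.

Each returning call lowers $\varphi$ by at least $\ell/2$. The method therefore halts within $4K/\ell+1\le5K/\ell$ calls, using at most

$$40K2^{-S}\le CKe^{-cu^{1/3}}\tag{7}$$

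queries. Each query takes at most $\tau$ rounds, which proves the upper bound.

#### A.1.2 A chain with small gradients

Fix $\alpha=1/100$ and $c_0=1/200$. Inequalities and positive parts of vectors are taken coordinatewise. Let $\rho_g$ be the Huber function, defined by $\rho_g(0)=0$ and $\rho_g'(t)=\min\{t,g\}$. For a closed convex set $\mathcal C$, the function $\rho_g(\operatorname{dist}(\cdot,\mathcal C))$ is convex, $g$-Lipschitz and $1$-smooth.

We construct increasing functions. The losses will use their negatives.

**Lemma 5.** *Let $g\ge1$ and $0<\lambda\le1/4$, and let $M$ be a multiple of $4$ with $g^2\le M\le4^{g^2}$. There is $V:\mathbb R^M\to[0,M]$ with the following properties.*

1. *$\nabla V$ is $(1/\lambda)$-Lipschitz, $\nabla V\ge0$, and $\|\nabla V\|\le g$. Also $\partial_iV(y)=0$ if $y_i>2M$.*
2. *If $y\ge-\alpha$ and $V(y)\le3M/4$, then $\|\nabla V(y)\|\ge c_0$.*
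3. *Let $0\le J<M$ and suppose $y_i<\alpha$ for all $i>J$. Then $V(y)\le J+8\alpha^2$, $\partial_{J+1}V(y)\le4\alpha$, and $\partial_iV(y)=0$ for $i>J+1$. If $\partial_{J+1}V(y)\ne0$, then $V(y)\ge J-\lambda g^2/2$.*

*Proof.* For $0\le j<M$, define $r_j(z)\in\mathbb R^M$ by

$$(r_j)_i=\begin{cases}0,&i\le j,\\(z_i+2\alpha)_+,&i=j+1,\\(z_i-\alpha)_+,&i>j+1.\end{cases}$$

Its norm $R_j$ is the distance from $z$ to a convex set. Put $b_j=j+\rho_g(R_j)$ for $j<M$, and $b_M=M$. For $j<M$ we have $\nabla b_j=\min\{1,g/R_j\}\,r_j$, so $0\le\nabla b_j\le r_j$. Define

$$b(z)=\min_{0\le j\le M}b_j(z),\qquad V(y)=\max_z\Big\{b(z)-\frac{\|z-y\|^2}{2\lambda}\Big\}.$$

Clearly $0\le V\le M$. Since $b-\|\cdot\|^2/2$ is concave, the maximizer $z$ is unique.

The function $V+\|\cdot\|^2/(2\lambda)$ is a maximum of affine functions, so it is convex. The function $V-\|\cdot\|^2/(2-2\lambda)$ is a partial maximum of a jointly concave function, so it is concave. Hence $V$ is $(1/\lambda)$-smooth.

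Call $j$ *active* if $b_j(z)=b(z)$. The optimality condition for $z$ gives

$$w:=\nabla V(y)=\frac{z-y}{\lambda}\in\operatorname{conv}\{\nabla b_j(z):j\text{ active}\},\qquad V(y)=b(z)-\frac\lambda2\|w\|^2.\tag{8}$$

Write $q=(z-\alpha)_+$. Let $q_{>j}$ be $q$ with its first $j$ coordinates set to zero, and let $Q_j=\|q_{>j}\|$. The vector $r_j-q_{>j}$ is nonnegative and has norm at most $3\alpha$.

*Part 1.* Equation (8) gives $w\ge0$, $\|w\|\le g$ and $z\ge y$. An active $j<M$ has $\rho_g(R_j)\le M$, and hence $R_j\le M+\frac12$. If $y_i>2M$, no $j<i$ can be active, so $w_i=0$.

*Part 2.* By (8), $b(z)\le3M/4+g^2/8<M$, so $M$ is not active. It suffices to find $v$ with $\|v\|\le200$ and $\langle\nabla b_j,v\rangle\ge1$ for every active $j$.

Group the active indices with $R_j\ge1$ into classes $R_j\in[2^a,2^{a+1})$, where $a\ge0$. There are at most $\log_2M+2\le4g^2$ nonempty classes. Let $j_a$ be the largest index in class $a$. Then $2^{a-1}\le Q_{j_a}<2^{a+1}$. Put $v_a=q_{>j_a}/Q_{j_a}$. For $j$ in class $a$,

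$$\langle\nabla b_j,v_a\rangle\ge\frac{\min\{R_j,g\}}{R_j}\,Q_{j_a}\ge\frac{\min\{2^a,g\}}4.$$

The vectors $v_a$ are normalized tails of one vector, so $\langle v_a,v_{a'}\rangle\le4\cdot2^{-|a-a'|}$. Their Gram matrix thus has row sums at most $12$. For $v=4\sum_av_a/\min\{2^a,g\}$, this gives

$$\|v\|^2\le192\sum_a(4^{-a}+g^{-2})\le192\Big(\frac43+4\Big)=32^2.$$

All these vectors are nonnegative, so $v$ works for every class.

At most one active $j$ has $R_j<1$, because such an index has $b(z)\in[j,j+\frac12)$. For this index, $\partial_{j+1}b_j=(z_{j+1}+2\alpha)_+\ge\alpha$. Adding $e_{j+1}/\alpha$ to $v$ handles it and leaves $\|v\|\le132$.

*Part 3.* For $i>J$ we have $q_i\le z_i-y_i=\lambda w_i$. Also, (8) gives $\|w_{>J}\|\le Q_J+3\alpha$. Hence $Q_J\le\lambda(Q_J+3\alpha)$, so $Q_J\le\alpha$ and $\|w_{>J}\|\le4\alpha$.

It follows that $V(y)\le b_J(z)\le J+8\alpha^2$, and that no $j>J$ is active. For $i>J+1$, (8) now gives $w_i\le q_i\le\lambda w_i$, so $w_i=0$. If $J$ is not active, the same argument gives $w_{J+1}=0$. If $J$ is active, (8) gives $V(y)\ge J-\lambda g^2/2$. ∎

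#### A.1.3 Nesting chains

Lemma 5 provides exponentially many links in $g^2$. To obtain more, we make $V$ pause at successive integers until a separate, smaller chain has been completed.

Fix the following functions and constants, none of which depends on $g$.

- Let $\psi\ge0$ be smooth and supported in $[-0.4,0.4]$, with $|\psi'|\le1$ and $\psi'=1$ on $[-\frac1{50},\frac1{50}]$. Then $\psi\le0.4$.
- Put $\omega=1-\psi'\in[0,2]$ and $\gamma=(1-\omega^2)_+^2$. The function $\gamma$ has a Lipschitz derivative and vanishes outside the support of $\psi$.
- Choose $\Lambda\ge4$ with $|\gamma'|\le\frac\Lambda2\min\{1,\omega\}$. Any $\Lambda\ge\max\{4,8\|\psi''\|_\infty\}$ works.
- Let $\kappa$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$.
- Put $A=4\Lambda+\Lambda(1+\Lambda\|\kappa'\|_\infty)$.

Suppose each coordinate has a *rank* in $\{1,\dots,m\}$. From now on, the subscript $>J$ selects the coordinates of rank above $J$, and $O_J=\{y:y_{>J}<\alpha\}$.

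For $D\ge g^2$, an $(m,D)$-*chain* is a function $W:\mathbb R^\nu\to[0,D]$ with ranked coordinates such that:

- **(P1)** $\nabla W$ is $4$-Lipschitz, $\nabla W\ge0$, and $\|\nabla W\|\le Ag$. For some finite $B_W>0$, $\partial_iW(y)=0$ whenever $y_i>B_W$.
- **(P2)** $\|\nabla W(y)\|\ge c_0$ if $y\ge-\alpha$ and $W(y)\le3D/4$.
- **(P3)** $\|\nabla W(y)\|\le\Lambda g$ if $W(y)\ge D/2$.
- **(P4)** For $0\le J<m$, on $O_J$ we have $W\le D/2$, $(\nabla W)_{>J+1}=0$ and $\|(\nabla W)_{>J}\|\le\Lambda$.

Lemma 5 with $\lambda=1/4$ gives an $(M/2,M)$-chain, in which coordinate $i$ has rank $\min\{i,M/2\}$.

**Lemma 6.** *There is a universal $B\ge1$ with the following property. Let $g$ and $M$ be as in Lemma 5. If an $(m,D)$-chain exists, then so does an $(m',BMD)$-chain with $m'\ge Mm/4$, for the same $g$.*

*Proof.* Let $W$ be the given chain, and take $V$ from Lemma 5 with $\lambda=1/(25g^2)$. Use separate blocks of variables $z,y^1,\dots,y^{M/4}$. Put $s=V(z/D)$ and $w_j=W(y^j)/D$, and define

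$$W'=D\Big[\Lambda s+\sum_{j=1}^{M/4}\big(\gamma(s-j)\,w_j-\Lambda\kappa(w_j)\,\psi(s-j)\big)\Big],\qquad D'=\Lambda MD.$$

Near any point, at most one summand is nonzero. Also $0\le W'\le D'$.

If $s\le M/4+\frac12$, then $W'<D'/2$. Otherwise $W'=\Lambda Ds$ locally. This proves (P3), and shows that $W'\le3D'/4$ implies $s\le3M/4$.

Away from the supports of the summands, the gradient is $\Lambda\nabla V$, which has the required bounds. When $|s-j|<\frac12$, the gradient has two orthogonal blocks, $H_s\nabla V(z/D)$ and $H_w\nabla W(y^j)$, where

$$H_s=\Lambda\theta+\gamma'w_j,\qquad H_w=\gamma-\Lambda\kappa'\psi\ge\gamma,\qquad\theta=1-\kappa+\kappa\omega.$$

Put $\bar\omega=\min\{1,\omega\}$. Since $\bar\omega\le\theta\le2$, the choice of $\Lambda$ and the definition of $\gamma$ give

$$\tfrac12\Lambda\theta\le H_s\le2\Lambda\theta,\qquad1-4\bar\omega^2\le\gamma^2\le1-\bar\omega^2.\tag{9}$$

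In particular, $\nabla W'\ge0$.

*Lower bound on the gradient.* Assume the hypotheses of (P2), so that $\|\nabla V\|\ge c_0$. If $w_j>3/4$, then $\theta=1$ and $H_s\ge2$. Otherwise $\|\nabla W(y^j)\|\ge c_0$, and $H_s^2+H_w^2\ge4\bar\omega^2+\gamma^2\ge1$. Both cases give (P2).

*Upper bound on the gradient.* If $w_j\le1/2$, then $\theta=\omega\le2\bar\omega$ and $H_w=\gamma$. By (9),

$$\|\nabla W'\|^2\le16\Lambda^2g^2\bar\omega^2+A^2g^2(1-\bar\omega^2)\le A^2g^2.$$

If $w_j>1/2$, then (P3) for $W$ gives

$$\|\nabla W'\|\le4\Lambda g+(1+\Lambda\|\kappa'\|_\infty)\Lambda g=Ag.$$

The vanishing of partial derivatives at large coordinates is inherited from $V$ and $W$.

*Ranks.* For $j\le M/4$, give $z_j$ rank $J_j=(j-1)(m+1)+1$, and add $J_j$ to the ranks in block $y^j$. Give the remaining coordinates of $z$ rank $m'=(M/4)(m+1)+1$.

For $J=0$, (P4) follows from part 3 of Lemma 5, since no summand is present. Every other $J<m'$ equals $J_j+k$ with $1\le j\le M/4$ and $0\le k\le m$. On $O_J$ we have $z_i/D<\alpha$ for $i>j$. Thus $s\le j+8\alpha^2$, so $W'<D'/2$ and the blocks after $y^j$ do not appear. The derivatives in $z_i$ vanish for $i>j+1$. Two cases remain.

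- Suppose $k=m$. The only coordinate of rank above $J$ that can have a nonzero derivative is $z_{j+1}$. It has rank $J+1$, and its derivative is at most $4\Lambda\cdot4\alpha\le\Lambda$.
- Suppose $k<m$. Then $w_j\le1/2$, so $\nabla W(y^j)$ is multiplied by $\gamma(s-j)\le1$, and this block inherits (P4). If $\partial_{j+1}V\ne0$, Lemma 5 gives $|s-j|\le1/50$. Then $\theta=\omega=0$ and $H_s=0$. So the derivative in $z_{j+1}$ vanishes in every case.

*Smoothness.* The coefficients $H_s$ and $H_w$ are bounded and Lipschitz in $(s,w_j)$, with universal constants. The functions $s$ and $w_j$ are $(Ag/D)$-Lipschitz, and $z\mapsto\nabla V(z/D)$ is $(25g^2/D)$-Lipschitz. Thus $\nabla W'$ is Lipschitz with constant $C(1+g^2/D)$. Since $D\ge g^2$, this is at most $4B'$ for a universal $B'\ge1$.

Replace $W'$ by $B'W'(\cdot/B')$. This restores smoothness $4$ and preserves the other properties. Take $B=B'\Lambda$. ∎

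**Lemma 7.** *For all sufficiently large $D_\star$ and $g_\star$, there is an $(m,D)$-chain with $g\le g_\star$, $D\le D_\star$ and $m\ge\frac14D_\star^{1-C/g_\star^2}$.*

*Proof.* If $D_\star\le4^{g_\star^2}$, use Lemma 5 with $M=4\lfloor D_\star/4\rfloor$ and $g^2=\log_4M$. This gives $m\ge D_\star/4$.

Otherwise put $g=\lfloor g_\star\rfloor$ and $M=2^{g^2}$. Let $k\ge0$ be the largest integer for which $X=D_\star/(BM)^k\ge8g^2$. Then $X<8g^2BM\le4^{g^2}$ when $g_\star$ is large. Start from the chain of Lemma 5 of size $4\lfloor X/4\rfloor$, and apply Lemma 6 $k$ times. The result has $D\le D_\star$ and

$$m\ge\frac X4\Big(\frac M4\Big)^k=\frac{D_\star}4(4B)^{-k}.$$

Since $k\le g^{-2}\log_2D_\star$, the lemma follows. ∎

#### A.1.4 Dividing the chain among the clients

Fix an $(m,D)$-chain $W$ on $\mathbb R^\nu$. Let $\Pi_J$ set the coordinates of rank above $J$ to zero. Put $\beta=\alpha/(4\sqrt\nu)$ and $Z_J=\{y:\|y_{>J}\|_\infty<\beta\}$.

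Take a smooth cutoff $\chi$ that equals $1$ on $[0,\alpha/8]$ and $0$ on $[\alpha/4,\infty)$. For $1\le J<m$, define

$$E_J(y)=\chi\big(\|(|y_{>J}|-\beta)_+\|\big)\,\big(W(y)-W(\Pi_Jy)\big).$$

The first factor is a cutoff of the distance to a convex set. It has a bounded, Lipschitz gradient and is supported where $\|y_{>J}\|\le\alpha/2$. Where $\|y_{>J}\|<\alpha$, (P1) and (P4) bound the second factor by $\Lambda\alpha$ and its gradient by $\Lambda+4\alpha$. That gradient is $8$-Lipschitz. Hence $\nabla E_J$ is bounded and Lipschitz with universal constants.

By (P4), the second factor vanishes on $O_{J-1}$. Every point in the support of $E_J$ therefore has a coordinate of rank $J$ that is at least $\alpha$. Consequently, the supports of the $E_J$ are pairwise disjoint.

Divide the clients into an *odd* group of size $N_1=\lfloor N/2\rfloor$ and an *even* group of size $N_0=\lceil N/2\rceil$. For $e\in\{0,1\}$, set

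$$W_e=W-\sum_{J\equiv e}E_J+\frac{N_{1-e}}{N_e}\sum_{J\not\equiv e}E_J,$$

with congruences modulo $2$. Then $N_0W_0+N_1W_1=NW$, and each $W_e$ is $C$-smooth and $Cg$-Lipschitz. We claim that

$$W_e(y)=W_e(\Pi_Jy)\qquad\text{for }y\in Z_J,\ \ J\equiv e,\ \ 1\le J<m.\tag{10}$$

The terms $E_{J'}$ with $J'>J$ vanish on $Z_J$. If some coordinate of rank $J$ is at least $\alpha$, the terms with $J'<J$ vanish too, and both sides equal $W(\Pi_Jy)$. Otherwise $y\in O_{J-1}$, so $W(y)=W(\Pi_Jy)$. The cutoffs are also unchanged by $\Pi_J$, and (10) follows.

#### A.1.5 The hard losses

Let $P(y)=\rho_1(\|(-\alpha/2-y)_+\|)$. It satisfies $\nabla P\le0$ and $\langle\nabla P(y),y\rangle\ge0$, and $P=P\circ\Pi_J$ on $Z_J$. If some $y_i<-\alpha$, then $\|\nabla P(y)\|\ge\alpha/2=c_0$. Since $\nabla P$ and $-\nabla W$ have the same signs, (P2) and (P4) give

$$\|\nabla(P-W)(y)\|\ge c_0\qquad\text{for all }y\in O_{m-1}.\tag{11}$$

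Let $G_0=Ag+2$, and choose $R\ge\max\{G_0,\ 2B_WAg\sqrt\nu/c_0\}$. Let $\pi:\mathbb R^d\to\mathbb R^d$ be a smooth, $1$-Lipschitz radial map that is the identity on the ball of radius $2R$, takes values in the ball of radius $3R$, and has a $(C/R)$-Lipschitz derivative.

Draw $U\in\mathbb R^{d\times\nu}$ uniformly among matrices with orthonormal columns. A client in group $e$ has the loss

$$F^e(x)=(P-W_e)(U^\top\pi(x))+\rho_{G_0}\big((\|x\|-R)_+\big).\tag{12}$$

These losses are $C$-smooth and $Cg$-Lipschitz. Their average $\bar F$ over the clients is (12) with $W$ in place of $W_e$, so $\bar F(0)-\inf\bar F\le D$. Moreover,

$$U^\top\pi(x)\in O_{m-1}\quad\Longrightarrow\quad\|\nabla\bar F(x)\|>c_0/2.\tag{13}$$

To see this, consider three ranges of $\|x\|$.

- For $\|x\|\le R$, use (11).
- For $\|x\|\ge2R$, the last term of (12) has gradient norm $G_0$, and the first term of $\bar F$ has gradient norm at most $G_0-1$.
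- In between, $\nabla\bar F=U\xi+tx/\|x\|$, where $t\ge0$, $y=U^\top x$ and $\xi=\nabla(P-W)(y)$. By (P1), $\langle\xi,y\rangle\ge-B_WAg\sqrt\nu\ge-c_0R/2$. Hence $\|\nabla\bar F\|^2\ge c_0^2-tc_0+t^2\ge3c_0^2/4$.

We define the *level* of a schedule as follows. It starts at $1$. It rises from $k$ to $k+1$ at the end of any round in which a client with the parity of $k+1$ is available.

**Lemma 8.** *Fix $N$, $I$, $T$ and a schedule whose level after $T$ rounds is at most $m-2$. Let all surrogates be zero, and let $d$ be sufficiently large, independently of the method. Then every method has $\|\nabla\bar F(\hat x)\|>c_0/2$ with probability at least $0.99$ over $U$ and its own randomness.*

*Proof.* Fix the method's randomness and consider a virtual run. In a round of level $k$, let $J$ be the element of $\{k,k+1\}$ with a given client's parity. Answer that client's evaluations using (12) with $\Pi_JU^\top$ in place of $U^\top$.

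By induction over rounds, the server's information depends only on columns of $U$ whose rank is at most the current level. Each client's information depends only on columns whose rank is at most its current $J$.

Given the columns of rank at most $J$, every other column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-\nu$. For a point $x$ determined by the former columns, Chebyshev's inequality gives

$$\Pr\big(|\langle U_i,\pi(x)\rangle|\ge\beta\big)\le\frac{9R^2}{\beta^2(d-\nu)}.$$

Take a union bound over the columns, the at most $NIT$ evaluations, and the output. For large $d$, with probability at least $0.99$, every evaluation point has $U^\top\pi(x)\in Z_J$ for its own $J$, and $U^\top\pi(\hat x)\in Z_{m-1}\subset O_{m-1}$.

The sets $Z_J$ are open. On this event, (10) therefore shows that the virtual values and gradients are the true ones. The two runs coincide, and (13) applies. ∎

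**Completion of the proof.** Put $a=2\varepsilon/c_0$. Give each client in group $e$ the loss $F_n(x)=a\ell F^e(x/\ell)$ and the surrogate $\tilde F_n=0$. Taking $\ell=Ca/L$ makes the losses $L$-smooth.

The initial gap is at most $a\ell D$, and the gradients have norm at most $Cag$. These are at most $\Delta$ and $\sigma/2$ when $D\le D_\star=cK$ and $g\le g_\star=c\sigma/\varepsilon$. Assumptions 1 and 2 then hold, and Lemma 7 gives

$$m\ge cK^{1-C\varepsilon^2/\sigma^2}=cKe^{-Cu}.\tag{14}$$

For sufficiently large $K$ and $\sigma/\varepsilon$, we also have $m\ge8$.

Make all clients available exactly in the rounds divisible by $\tau$. After $T\le\tau m/2$ rounds, the level is at most $1+m/2\le m-2$. By Lemma 8, every method has $\|\nabla f(\hat x)\|>ac_0/2=\varepsilon$ with probability at least $0.99$. The same then holds for some fixed $U$. Together with (14), this proves the lower bound in (3). ∎

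### A.2 PROOF OF THEOREM 2

For the upper bound, the expected number of rounds until every client has answered one query is at most

$$\sum_{t\ge0}\min\{1,Ne^{-tp_{\min}}\}\le1+\frac{1+\ln N}{p_{\min}}.$$

Multiply by the query bound (7), and stop after three times this many rounds. By Markov's inequality, the method succeeds with probability at least $2/3$.

For the lower bound, use the losses of Appendix A.1 and let the odd group consist of the $\lfloor N/2\rfloor$ least reliable clients. Let $X$ count the rounds in which at least one of them is available. Then $\mathbb EX\le p_\star T$. Increases of the level alternate between the two groups, so the final level is at most $2+2X$.

If $T\le m/(40p_\star)$, Markov's inequality gives $X\le m/4$ with probability at least $0.9$. Since $m\ge8$, the level is then at most $m-2$. The schedule is independent of $U$, so Lemma 8 gives failure probability at least $0.9\cdot0.99>1/3$. Equation (14) completes the proof. ∎
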